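# Universal consistency and exact maximum bias of robust profile estimators in single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel profile $M$-estimator with bounded loss that Agostinelli, Bianco and Boente (2017) introduced for single index models with unimodal, possibly asymmetric, errors. We prove a uniform strong law for its criterion that requires no regression model, no smoothness and no uniqueness of the local fits. It follows that, under the usual condition of one continuous covariate, the estimator is strongly consistent for every Borel link that identifies the index. The bandwidth may be chosen in any way within a range where $h\to0$ and $nh\to\infty$, and consistency can fail when $nh$ is constant. The tuning constant need not converge. Consistency extends to dimensions $o(n/\log n)$ and to sparse indices. Finally, we determine the maximum asymptotic bias and the breakdown point in the gross error model. For Lipschitz links, a fraction $\varepsilon$ of outliers can produce a bias of order $\sqrt\varepsilon$, even when the covariates are bounded and trimmed.

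## 1 Introduction

Single index models keep much of the flexibility of nonparametric regression while smoothing in one dimension only. They relate a response $y$ to covariates $x\in\mathbb R^q$, $q\ge2$, through
$$y=\eta_0(\beta_0^Tx)+\epsilon,\tag{1}$$
where the unit vector $\beta_0$ and the link $\eta_0$ are unknown. We consider errors that are independent of $x$ and have density
$$g(r)=Q(\gamma_0)\exp\{\gamma_0\,t(r)\},\tag{2}$$
with $t$ known and $\gamma_0>0$ unknown. Normal and log-Gamma errors are of this form.

Kernel profile estimation of $\beta_0$ goes back to Ichimura (1993) and Härdle *et al.* (1993). Delecroix *et al.* (2006) treat general $M$-criteria, and Boente and Rodriguez (2012) develop robust versions. More recently, Xu *et al.* (2026) study the efficiency of a kernel profile likelihood for Gaussian covariates and a six times differentiable link, letting the number of fitted covariates grow as a fractional power of $n$. By other methods, Das *et al.* (2026) obtain an error $O(\sqrt\varepsilon)$ under adversarial contamination, for Gaussian covariates and a class of links.

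The closest work is Agostinelli, Bianco and Boente (2017), henceforth ABB. Their Theorem 1 states the uniform convergence of a robust profile criterion and the strong consistency of its minimizer. It assumes a consistent estimator of the nuisance parameter and uniform convergence of the local fits. Their Lemma 1 derives the latter from bounds on the design densities, equicontinuity of the conditional risk, an entropy bound and a deterministic bandwidth with $nh/\log n\to\infty$.

That lemma also needs the conditional risk to have a unique, continuous minimizer in every direction. A bounded loss is not convex, so this can fail in smooth models. Take $x$ standard normal, $t$ even and $\eta_0(u)=A\tanh(Au)$. For $\beta\perp\beta_0$ and large $A$, the law of $y$ given $\beta^Tx$ is symmetric with two distant clusters, and there are at least two minimizers at every point. The observation $y_i$ may then decide which of them is fitted at $x_i$, and one has to show that a wrong direction does not profit from this.

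The aim of this paper is to prove consistency of the same estimator without these assumptions, and to find how far outliers can move it. To our knowledge, neither universal consistency nor a maximum bias curve has been obtained for a kernel profile estimator with a non-convex loss.

The main tool is an inequality showing that near ties of the local criterion rarely occur at many places at once. It builds on the argument of Erdős (1945) for the Littlewood–Offord problem and on the random chains of Lubell (1966). We also use the covering argument for local averages of Stone (1977) and Devroye and Krzyżak (1989), and the principle that a stable fit does not overfit (Bousquet and Elisseeff, 2002).

Section 2 describes the estimators. Section 3 contains the consistency results, and Section 4 the maximum bias. All proofs are in the Appendix.

## 2 The estimators

Let $(y_i,x_i)$, $1\le i\le n$, be independent with common law $P$, and let $e_0$ be the maximizer of $t$. The loss is
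$$\varphi_\alpha(r)=\rho\Big(\sqrt{t(e_0)-t(r)}\,\big/\alpha\Big).$$
Here $\alpha>0$ is a tuning constant and $\rho$ is a $\rho$-function: it vanishes at zero, is non-decreasing on $[0,\infty)$, and is strictly increasing while below its supremum. Let $K$ be a kernel, $\tau$ a weight function and $\mathcal B$ a compact set of unit vectors. The index estimator of ABB is computed as follows.

**Step 1.** For each $(\beta,h,\alpha)$ and $u$, choose
$$\hat\eta_{\beta,h,\alpha}(u)\in\operatorname*{argmin}_{a\in\mathbb R}\sum_{j=1}^nK\Big(\frac{\beta^Tx_j-u}{h}\Big)\varphi_\alpha(y_j-a).$$

**Step 2.** Given $\hat h$ and $\hat\alpha$, let $\hat\beta$ minimize $\Delta_n(\cdot,\hat h,\hat\alpha)$ over $\mathcal B$, up to an error $1/n$, where
$$\Delta_n(\beta,h,\alpha)=\frac1n\sum_{i=1}^n\tau(x_i)\,\varphi_\alpha\big(y_i-\hat\eta_{\beta,h,\alpha}(\beta^Tx_i)\big).$$

Ties may be broken in any way. We write $\hat\eta=\hat\eta_{\hat\beta,\hat h,\hat\alpha}$. ABB add a local linear refit of the link, which does not change $\hat\beta$ and is not studied here.

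The population quantities are
$$\Upsilon(\beta,a,u,\alpha)=\mathbb E[\varphi_\alpha(y-a)\mid\beta^Tx=u],\qquad\Delta_\tau(\beta,v,\alpha)=\mathbb E\,\tau(x)\varphi_\alpha(y-v(\beta^Tx)),$$
and $\Delta^*_\tau(\beta,\alpha)=\inf_v\Delta_\tau(\beta,v,\alpha)$, the infimum being over Borel functions. The subscript $1$ means $\tau\equiv1$.

Denote by $P_0$ and $\mathbb E_0$ the law and expectation under (1)–(2). Put $m(x)=\eta_0(\beta_0^Tx)$, $\lambda_\alpha(r)=\mathbb E_0\varphi_\alpha(\epsilon-r)$ and $\ell_\alpha(r)=\lambda_\alpha(r)-\lambda_\alpha(0)$. The excess risk of a direction is
$$\Gamma_\tau(\beta,\alpha)=\inf_v\mathbb E_0\,\tau(x)\,\ell_\alpha\big(v(\beta^Tx)-m(x)\big).\tag{3}$$
Finally, $\angle(\beta,\beta')=\arccos|\beta^T\beta'|$.

## 3 Asymptotic results

We work under the following assumptions.

**A1.** The function $t$ is continuous, has $e_0$ as its only maximizer, and tends to $-\infty$ at $\pm\infty$. The $\rho$-function is continuous, $\sup\rho=1$, and $|\rho(r)-\rho(r')|\le C|\log(r/r')|$ for $r,r'>0$. The weight $\tau$ is Borel and $0\le\tau\le1$.

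**A2.** $K$ is nonnegative, integrable, of bounded variation, and bounded away from zero near the origin.

**A3.** $\hat h\in\mathcal H_n=[\underline h_n,\bar h_n]$ and $\hat\alpha\in\mathcal K$. The endpoints are deterministic, with $\bar h_n\to0$ and $n\underline h_n\to\infty$, and $\mathcal K\subset(0,\infty)$ is a compact interval.

**A4.** Every $\beta\in\mathcal B$ has a nonzero coordinate whose covariate has a conditional density given the other covariates.

**Remark 1.** If $x$ has a density, A4 holds on the whole sphere. It also allows discrete covariates, as in Ichimura (1993). Assumption A3 covers cross-validation, or any other selector, over $\mathcal H_n$. Two mild requirements on the functions chosen by the user are not listed in ABB: $K$ is positive near zero, and $\rho$ is Lipschitz on the logarithmic scale. The Epanechnikov and Gaussian kernels and the bisquare loss satisfy them.

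The first result does not assume model (1).

**Theorem 1.** *Let $P$ be arbitrary and let A1–A3 hold. Assume either A4 or that $\mathcal B$ is a single direction. With probability one, the following limits hold uniformly over $(\beta,h,\alpha)\in\mathcal B\times\mathcal H_n\times\mathcal K$ and over all choices in Step 1.*

*a) There are step functions $v$, depending on the sample, on $(\beta,h,\alpha)$ and on those choices, such that*
$$\Delta_n(\beta,h,\alpha)-\Delta_\tau(\beta,v,\alpha)\to0,\qquad\Delta_1(\beta,v,\alpha)-\Delta_1^*(\beta,\alpha)\to0.$$

*b) If $\tau\equiv1$, then $\Delta_n(\beta,h,\alpha)-\Delta_1^*(\beta,\alpha)\to0$.*

*c) Suppose that, for each $(\beta,\alpha)$ and almost every value $u$ of $\beta^Tx$, the function $\Upsilon(\beta,\cdot,u,\alpha)$ has a unique minimizer $\eta_{\beta,\alpha}(u)$. Then $\Delta_n(\beta,h,\alpha)-\Delta_\tau(\beta,\eta_{\beta,\alpha},\alpha)\to0$ for any $\tau$.*

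Part c) is the limit that ABB give for the profile criterion. Part b) shows that, under misspecification, the unweighted estimator finds the direction of a best single index approximation.

Under the model, let $\mathcal I$ be the set of $\beta\in\mathcal B$ for which $m(x)$ equals a Borel function of $\beta^Tx$ almost surely on $\{\tau>0\}$.

**Theorem 2.** *Let $P=P_0$, with $\eta_0$ Borel and $\beta_0\in\mathcal B$, and assume A1–A4. Then, almost surely,*

*a) $n^{-1}\sum_i\tau(x_i)\min\{1,|\hat\eta(\hat\beta^Tx_i)-m(x_i)|\}\to0$;*

*b) $\operatorname{dist}(\hat\beta,\mathcal I)\to0$. In particular, $\angle(\hat\beta,\beta_0)\to0$ whenever $\mathcal I\subset\{\pm\beta_0\}$.*

**Remark 2.** When $\tau\equiv1$, the directions in $\mathcal I$ generate the same distribution, so no estimator can distinguish them.

For a simple sufficient condition, suppose that $x$ has a density $f$, that $\{\tau f>0\}$ is open and connected up to a null set, and that $m$ is not almost everywhere constant on it. Then $\mathcal I\subset\{\pm\beta_0\}$. Indeed, by Fubini's theorem, a function that can be expressed through each of two linearly independent projections is locally constant almost everywhere.

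The condition $n\underline h_n\to\infty$ cannot be replaced by a constant lower bound, however large.

**Proposition 1.** *Assume A1 and A2, with $K$ compactly supported. Let $\tau\equiv1$, fix $\alpha$, and let $\mathcal B$ be the unit circle. For every $c>0$ there is a model (1)–(2), with linear link and $x$ uniform on a rectangle, in which the estimator with $h=c/n$ is inconsistent.*

We next let the dimension $q_n$ grow. Let $\mathcal B_n$ consist of the unit vectors with at most $d_n$ nonzero coordinates. The choice $d_n=q_n$ gives the whole sphere.

**Theorem 3.** *For each $n$ let (1)–(2) hold with $\beta_0\in\mathcal B_n$, where the Borel link, $g$ and the law of $\beta_0^Tx$ do not depend on $n$. Suppose that the projections $\beta^Tx$, $\beta\in\mathcal B_n$, have uniformly bounded densities and second moments. Assume A1–A3, $\tau\equiv1$ and*
$$\bar h_n\,d_n\log(nq_n)\to0.$$
*Then $\Gamma_1(\hat\beta,\hat\alpha)\to0$ and the limit in Theorem 2a) hold in probability. If $x$ is standard normal and $\eta_0$ is not almost everywhere constant, then $\angle(\hat\beta,\beta_0)\to0$ in probability.*

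Bandwidths satisfying these conditions exist as soon as $d_n\log(nq_n)=o(n)$.

## 4 Maximum bias and breakdown point

ABB assess robustness through the empirical influence of a single observation and through simulations. We consider a positive fraction of outliers. The sample is drawn from
$$P=(1-\varepsilon)P_0+\varepsilon H,\qquad0<\varepsilon<1,$$
where $H$ is any fixed law of $(y,x)$. Outliers chosen after seeing the sample are not covered.

**Theorem 4.** *Let $P_0$ and the estimator satisfy the assumptions of Theorem 2.*

*a) For every $H$, almost surely,*
$$\limsup_n\Gamma_\tau(\hat\beta,\hat\alpha)\le\frac{\varepsilon}{1-\varepsilon}.$$

*b) Suppose that $\tau=1$ on an open ball. Let $\beta_1\in\mathcal B$ satisfy $\max_{\alpha\in\mathcal K}\Gamma_1(\beta_1,\alpha)<\varepsilon/(1-\varepsilon)$. For every $r>0$ there is an $H$, with covariates supported in that ball, such that $\limsup_n\angle(\hat\beta,\beta_1)\le r$ almost surely.*

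Define the maximum bias $b(\varepsilon)$ as the least number that bounds $\limsup_n\angle(\hat\beta,\beta_0)$ almost surely for every $H$. The breakdown point is $\varepsilon^*=\inf\{\varepsilon:b(\varepsilon)=\pi/2\}$.

**Corollary 1.** *Assume in addition that $\tau\equiv1$, $\mathcal K=\{\alpha\}$ and $\mathcal B$ is the sphere. Then, for all but countably many $\varepsilon$,*
$$b(\varepsilon)=\max\Big\{\angle(\beta,\beta_0):\Gamma_1(\beta,\alpha)\le\frac\varepsilon{1-\varepsilon}\Big\}.$$
*Moreover, $\varepsilon^*=\Gamma_\perp/(1+\Gamma_\perp)$, where $\Gamma_\perp=\min_{\beta\perp\beta_0}\Gamma_1(\beta,\alpha)$.*

These formulas involve neither the kernel nor the bandwidth. As an example, take $x$ standard normal, $\eta_0(u)=u$, $t(r)=-r^2/2$, $\gamma_0=\sigma^{-2}$ and $\rho(r)=1-e^{-r^2}$. Given $\beta^Tx$, the response is normal with variance $\sigma^2+\sin^2\angle(\beta,\beta_0)$. Hence
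$$\Gamma_1(\beta,\alpha)=\frac{\alpha}{\sqrt{\alpha^2+\sigma^2}}-\frac{\alpha}{\sqrt{\alpha^2+\sigma^2+\sin^2\angle(\beta,\beta_0)}},$$
and $b(\varepsilon)^2\sim2\varepsilon(\alpha^2+\sigma^2)^{3/2}/\alpha$ as $\varepsilon\to0$.

**Remark 3.** Let $\mathcal B$ be the sphere, $\eta_0$ Lipschitz and $\mathbb E_0\|x\|^2<\infty$. Suppose that $\varphi_\alpha''$ is uniformly bounded, as it is for the bisquare loss with log-Gamma errors. Taking $v=\eta_0$ in (3) gives $\Gamma_1(\beta,\alpha)\le C\|\beta-\beta_0\|^2$. By Theorem 4b), $b(\varepsilon)\ge c\sqrt\varepsilon$ for every weight that equals one on some ball.

The level $\varepsilon/(1-\varepsilon)$ and the square root are familiar from $M$-estimators in linear regression (Martin *et al.*, 1989), where they come from outliers of unbounded leverage. Here trimming the covariates does not remove them, because the link can fit outliers lying in thin parallel slabs at almost no cost.

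## A Appendix

### A.1 Notation and preliminary lemmas

After rescaling $K$ and $h$, assume that $K\le1$ and that $K\ge k_0>0$ on $[-1,1]$. Let $V$ be the total variation of $K$, and let $\kappa_l=\sup_{|r-l|\le1}K(r)$ for $l\in\mathbb Z$. The supremum over an interval is at most the average plus the variation, so $C_K=\sum_l\kappa_l/k_0$ is finite.

Put $T_n=(n\underline h_n)^{1/4}$. We allow $h\in[\underline h_n/2,2\bar h_n]$. Terms $o(1)$ are almost sure and uniform in $(\beta,h,\alpha)$ and in the choices of Step 1. We write $P_n$ for the empirical measure and use outer probability where needed.

For given $(\beta,h,\alpha)$, set $s_i=\beta^Tx_i$ and
$$K_{ij}=K\Big(\frac{s_j-s_i}h\Big),\quad N_i=\sum_jK_{ij},\quad W_{ij}=\frac{K_{ij}}{N_i},\quad G_i(a)=\sum_jK_{ij}\varphi_\alpha(y_j-a).$$
Call $a$ a *$T$-minimizer* of $G_i$ if $G_i(a)\le\min G_i+T$. Write $D_{a,a'}(y)=\varphi_\alpha(y-a)-\varphi_\alpha(y-a')$.

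*Cells.* The intervals $[lh,(l+1)h)$ are called cells. The sum $N_i$ is at least $k_0$ times the number of projections in the cell of $s_i$. Summing cell by cell gives, for each $r>0$,
$$\sum_iW_{ij}\le C_K,\qquad\max_j\sum_{i:|s_i-s_j|>r}W_{ij}=o(1),\qquad\frac1n\sum_i\min\Big(1,\frac{T_n}{N_i}\Big)=o(1).\tag{A.1}$$
For the last relation, the average is at most $P_n(\|x\|>R)+T_n(2R/h+2)/(k_0n)$ for every $R$.

*Partitions.* By A1, the functions $\varphi_\alpha$, $\alpha\in\mathcal K$, are uniformly equicontinuous and tend uniformly to one at infinity. Thus $[-R,R]$ has a finite partition $\mathcal J$ into nondegenerate intervals on which every $\varphi_\alpha(\cdot-a)$ oscillates by at most $\delta$. We call it a *$\delta$-partition*. For points $y_J\in J$,
$$\Big|\varphi_\alpha(y-a)-\sum_{J\in\mathcal J}1_J(y)\varphi_\alpha(y_J-a)\Big|\le\delta+1\{|y|>R\}.\tag{A.2}$$

*Consequences of A4.* For bounded Borel $w$,
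$$\beta\mapsto\mathbb E\big[w(y,x)1\{\beta^Tx\in\cdot\,\}\big]\quad\text{is continuous in total variation.}\tag{A.3}$$
To see this, replace $w$ by $\mathbb E(w\mid x)$ and condition on all covariates except the one given by A4. Then use the continuity of translations and dilations in $L^1$, and dominated convergence. By (A.2) and (A.3), the functions $(\beta,\alpha)\mapsto\Delta_\tau(\beta,v,\alpha)$ are equicontinuous over all Borel $v$. In particular, $\Delta_\tau^*$ and $\Gamma_\tau$ are continuous.

Call $i$ *diffuse* if $s_i$ is not an atom of the law of $\beta^Tx$. Under A4 every index is diffuse. In both cases of Theorem 1 there is a deterministic $\omega_n\to0$ such that, almost surely for large $n$ and all $\beta,h$,
$$\text{each cell contains at most }n\omega_n\text{ diffuse indices.}\tag{A.4}$$
Indeed, the non-atomic mass of short intervals tends to zero, uniformly in $\beta$ by (A.3) and compactness. The empirical error over slabs is eventually at most $n^{-1/3}$, by the following inequality.

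Suppose that a class of functions bounded by one has at most $M$ restrictions to any $n$ points. Symmetrization and Hoeffding's inequality (Pollard, 1984, Chapter II) give, for $n\ge8/\delta^2$,
$$\mathbb P\big(\sup|P_n-P|>\delta\big)\le8Me^{-n\delta^2/32}.\tag{A.5}$$
We also use the fact that $k$ hyperplanes divide $\mathbb R^q$ into at most $(2k+1)^q$ relatively open faces.

Let $\mathcal V_n$ be the class of step functions with at most $n/\sqrt{T_n}$ pieces, where a piece may be a single point.

**Lemma 1.** *For every bounded measurable function $w$ of an observation,*
$$\sup_{v\in\mathcal V_n,\,|v|\le1}|(P_n-P)\,w\,v(\beta^Tx)|=o(1),\qquad\sup_{v\in\mathcal V_n}|(P_n-P)\,w\,\varphi_\alpha(y-v(\beta^Tx))|=o(1).$$

*Proof.* Round $v$ to a multiple of $\delta$. The directions induce at most $(2n^2+1)^q$ weak orderings of $n$ points. For each ordering there are $e^{o(n)}$ rounded vectors $(v(s_i))_i$, because there are $o(n)$ pieces. Now (A.5) and the Borel–Cantelli lemma give the first limit. The second follows from the first and (A.2). ∎

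**Lemma 2.** *For every $(\beta,h,\alpha)$ there is a step function $v$, with at most $2nV/T_n+1$ pieces, such that $v(s_i)$ is a $T_n$-minimizer of $G_i$ for all $i$.*

*Proof.* Label the observations so that $s_1\le\dots\le s_n$. Then
$$\sum_i\|G_{i+1}-G_i\|_\infty\le\sum_j\sum_i|K_{i+1,j}-K_{ij}|\le nV.$$
Start a new block whenever the increments accumulated since the start of the current one exceed $T_n/2$. There are at most $2nV/T_n+1$ blocks, and equal projections stay together. On a block with first index $i_0$, let $v$ be a minimizer of $G_{i_0}$. Since $\|G_i-G_{i_0}\|_\infty\le T_n/2$ on that block, this is a $T_n$-minimizer of $G_i$. ∎

The next lemma controls near ties. In it the $s_j$ are fixed numbers, and the $y_j$ are independent with arbitrary laws $F_j$.

**Lemma 3.** *Fix $\delta,p,R>0$, a $\delta$-partition $\mathcal J$ of $[-R,R]$ and a sequence $\omega_n\to0$. Let $L_i$ be the union of the $J\in\mathcal J$ with $F_i(J)\ge p$. Call $i$ ambiguous if $G_i$ has $2T_n$-minimizers $a,a'$ such that $D_{a,a'}$ oscillates by more than $9\delta$ on $L_i$.*

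*Let $I$ be a fixed set of indices with $|s_i|\le R$, having at most $n\omega_n$ members in each cell. The probability that more than $\delta n$ members of $I$ are ambiguous is $O(e^{-c/\omega_n})$ for some $c>0$. It is also smaller than any fixed negative power of $n$, for large $n$. Both bounds are uniform in $(s_j)$, $(F_j)$, $I$, $h$ and $\alpha$.*

*Proof.* Write $T=2T_n$.

*Reduction.* Partition the line into finitely many sets such that, for $a,\tilde a$ in the same set, $|D_{a,\tilde a}|\le\delta$ on $[-R,R]$ for all $\alpha\in\mathcal K$. If $i$ is ambiguous, there are two such sets $A,A'$ and intervals $J,J'\in\mathcal J$ contained in $L_i$ for which
$$D_{a,a'}(y)-D_{a,a'}(y')\ge\delta\quad\text{for all }(a,a',y,y')\in A\times A'\times J\times J',\tag{A.6}$$
and for which
$$Z_i=\inf_AG_i-\inf_{A'}G_i\quad\text{satisfies}\quad|Z_i|\le T.$$
For (A.6), note that each of its four loss terms varies by at most $2\delta$ over the product set. Necessarily $J\ne J'$.

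The number of quadruples $(A,A',J,J')$ is bounded. Fix one satisfying (A.6), and let $I'=\{i\in I:J\cup J'\subset L_i\}$. It suffices to bound, for each fixed $\zeta>0$, the probability that more than $5\zeta n$ members of $I'$ have $|Z_i|\le T$.

*Simultaneous near ties.* Choose an integer $l_0$ with $\sum_{|l|\ge l_0}\kappa_l\le\delta k_0/4$. Let $i_1,\dots,i_k$ lie in cells whose labels differ pairwise by at least $l_0$, each containing at least $M$ members of $I'$. We claim that
$$\mathbb P(|Z_{i_1}|\le T,\dots,|Z_{i_k}|\le T)\le(CT/\sqrt M)^k.\tag{A.7}$$

For each $j\in I'$ in these cells, generate $y_j$ as follows. Draw $y_j^+\sim F_j(\cdot\mid J)$ and $y_j^-\sim F_j(\cdot\mid J')$. With probability $2p$ declare $j$ *free*, and let a fair coin choose between $y_j^+$ and $y_j^-$. Otherwise draw $y_j$ from the remaining part of $F_j$. Condition on everything except the coins.

Let $M_r$ be the number of free indices in the $r$th cell. Their coins can be generated by ordering these indices uniformly at random and giving the value $y_j^+$ to the first $X_r$ of them, where the $X_r\sim\mathrm{Bin}(M_r,1/2)$ are independent. Condition also on the orderings. Each $Z_{i_r}$ is now a function of $X=(X_1,\dots,X_k)$.

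Switching $y_j$ from $y_j^-$ to $y_j^+$ adds $K_{ij}\psi(a)$ to $G_i(a)$, where $\psi(a)=\varphi_\alpha(y_j^+-a)-\varphi_\alpha(y_j^--a)$. We have $|\psi|\le1$, and $\inf_A\psi-\sup_{A'}\psi\ge\delta$ by (A.6). The switch therefore increases $Z_i$ by an amount between $\delta K_{ij}$ and $2K_{ij}$.

Suppose that two values $X,X'$ both realize the event in (A.7), and that coordinate $r$ attains $d=\|X-X'\|_\infty$. Then
$$2T\ge|Z_{i_r}(X)-Z_{i_r}(X')|\ge d\Big(\delta k_0-2\sum_{|l|\ge l_0}\kappa_l\Big)\ge\frac{d\,\delta k_0}{2}.$$
So the event confines $X$ to a cube with $O(T)$ integers per side. Every atom of $X_r$ has mass at most $(1+M_r)^{-1/2}$. The $M_r$ are independent binomial variables with $\mathbb E(1+M_r)^{-1}\le(2pM)^{-1}$. Taking expectations and using Jensen's inequality proves (A.7).

*Counting.* Consider the cells that contain between $M$ and $M'$ members of $I'$, and put $k=\lfloor\zeta n/(2l_0M')\rfloor$. Suppose that more than $2\zeta n$ of their members have $|Z_i|\le T$. These members then form at least $(\zeta n)^k$ ordered $k$-tuples separated as above, because each choice excludes at most $2l_0M'$ indices. By (A.7) and Markov's inequality, this has probability at most
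$$\big(CT/(\zeta\sqrt M)\big)^k.\tag{A.8}$$

Cells with fewer than $M_0=\zeta n/(2R/h+2)$ members contain at most $\zeta n$ in total. Moreover, $T/\sqrt{M_0}=O(1/T_n)$. Taking $(M,M')=(M_0,n\omega_n)$ in (A.8) gives the first bound of the lemma.

For the second, use (A.8) with $(M_0,n^{3/4})$ and with $(n^{3/4},n\omega_n)$. Since $T\le2n^{1/4}$, the two probabilities add up to at most $e^{-cn^{1/4}}+n^{-c/\omega_n}$ for large $n$. ∎

*Discretization of the parameters.* Put $b=\beta/h$, which lies in $[-n,n]^q$ for large $n$. Choose $O(n)$ numbers $r_l$ such that $K$ oscillates by at most $1/n$ on each component of their complement. Consider the $O(n^3)$ hyperplanes
$$b^T(x_j-x_i)=r_l,\qquad b_k=l'\quad(l'\in\mathbb Z,\ |l'|\le n).\tag{A.9}$$
Move $b$ within a face of this arrangement, and move $\alpha$ to a grid of mesh $1/n$. By A1, every $G_i$ changes by $O(1)$ in supremum norm. For large $n$, a $T_n$-minimizer therefore remains a $2T_n$-minimizer.

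### A.2 Proof of Theorem 1

Write $\Upsilon_\beta(u)$ for the function $(a,\alpha)\mapsto\Upsilon(\beta,a,u,\alpha)$, and $\|\cdot\|$ for the supremum norm in $(a,\alpha)$. Under A4, enlarge $\mathcal B$ to a compact neighbourhood that still satisfies A4. If $\mathcal B$ is a single direction, (A.3) is trivial.

**Lemma 4.** *Given $\delta>0$, one can assign to each $\beta$ a map $u\mapsto\bar\Upsilon_\beta(u)$, taken from a finite family of norm-continuous maps with compact support, such that*
$$\mathbb E\|\Upsilon_\beta(\beta^Tx)-\bar\Upsilon_\beta(\beta^Tx)\|\le3\delta,\qquad\frac1n\sum_i\Big\|\frac{G_i}{N_i}-\bar\Upsilon_\beta(s_i)\Big\|\le(1+2C_K)\delta+o(1).$$

*Proof.* Take $R$ with $P(|y|>R)\le\delta$, and a $\delta$-partition $\mathcal J$. For a given $\beta$, choose continuous functions $\pi_J:\mathbb R\to[0,1]$ with compact support such that
$$\sum_J\mathbb E\big|P(y\in J\mid\beta^Tx)-\pi_J(\beta^Tx)\big|<\delta.\tag{A.10}$$
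Each summand is a total variation norm, so by (A.3) the inequality persists in a neighbourhood of $\beta$. Finitely many choices thus serve all directions. Put $\bar\Upsilon_\beta(u)(a,\alpha)=\sum_J\pi_J(u)\varphi_\alpha(y_J-a)$. The first claim follows from (A.2).

With $\xi_{jJ}=1_J(y_j)-\pi_J(s_j)$, the $i$th term in the second claim is at most
$$\delta+\sum_jW_{ij}1\{|y_j|>R\}+\sum_J\sum_jW_{ij}|\pi_J(s_j)-\pi_J(s_i)|+\sum_J\Big|\sum_jW_{ij}\xi_{jJ}\Big|.$$
By (A.1), the second term has average at most $C_K\delta+o(1)$, and the third has average $o(1)$.

For the last term, cut the line at every $\lceil T_n\rceil$-th ordered projection. This gives $O(n/T_n)$ pieces $E$, each of which is a single point or contains at most $T_n$ projections. Let $\mu_j$ be the absolute value of the mean of the $\xi_{\cdot J}$ over the piece containing $s_j$. Subtracting from $K_{ij}$ its minimum over each piece gives
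$$\Big|\sum_jK_{ij}\xi_{jJ}\Big|\le\sum_jK_{ij}\mu_j+T_nV.$$
Since $|\xi_{jJ}|\le1$, (A.1) yields
$$\frac1n\sum_i\Big|\sum_jW_{ij}\xi_{jJ}\Big|\le\frac{C_K}n\sum_E\Big|\sum_{s_j\in E}\xi_{jJ}\Big|+o(1).$$
The main term equals $C_KP_n[\{1_J(y)-\pi_J(\beta^Tx)\}\sigma(\beta^Tx)]$ for a sign function $\sigma$ with $O(n/T_n)$ pieces. Approximate $\pi_J$ uniformly by step functions. Lemma 1 then allows us to replace $P_n$ by $P$, and (A.10) completes the proof. ∎

**Lemma 5.** *Let $\iota_i(T)$ be the supremum of $|D_{a,a'}(y_i)|$ over the $T$-minimizers $a,a'$ of $G_i$. Then $n^{-1}\sum_{i\text{ diffuse}}\iota_i(T_n)=o(1)$.*

*Proof.* For a single direction, replace $x$ by $\beta^Tx$, so that $q=1$ and only $h$ and $\alpha$ vary.

We need a representative of each face of (A.9) that depends on few observations. This is a standard device for linear classifiers (Devroye *et al.*, 1996). A bounded face of dimension $k$ contains the barycentre of any $k+1$ affinely independent vertices of its closure. Each vertex is determined by $q$ of the equations (A.9). Hence there is a deterministic list of $n^{O(1)}$ rules, each computing a point from at most $2q(q+1)$ observations, such that every face in the cube contains the output of some rule.

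These faces have bounded diameter, while $\|b\|\ge1/\bar h_n$. For large $n$, their representatives therefore lie in the enlarged ranges of $\beta$ and $h$. It suffices to bound the average of $\iota_i(2T_n)$ at the representatives, with $\alpha$ on the grid.

Fix $\delta$. Choose $R$ such that $P(|y|>R)$ and $P(\|x\|>R)$ are at most $\delta$. Take a $\delta$-partition $\mathcal J$ and $p=\delta/|\mathcal J|$. Fix a rule and condition on the observations it uses, which contribute $O(1/n)$ to the average. Now $(\beta,h)$ is fixed, and the other observations are independent with law $P$. Given also their projections, their responses are independent with laws $F_i=P(y\in\cdot\mid\beta^Tx=s_i)$.

On the event that (A.4) holds for this $(\beta,h)$, Lemma 3 applies to the remaining diffuse indices with $|s_i|\le R$. Suppose that $i$ is not ambiguous, that $y_i\in L_i$, and that $a,a'$ are $2T_n$-minimizers. Then
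$$|D_{a,a'}(y_i)|\le9\delta+2F_i(L_i^c)+\Big|\int D_{a,a'}\,dF_i\Big|,$$
$$\Big|\int D_{a,a'}\,dF_i\Big|\le2\Big\|\Upsilon_\beta(s_i)-\frac{G_i}{N_i}\Big\|+\min\Big(1,\frac{2T_n}{N_i}\Big).$$
Thus every index that is not ambiguous satisfies
$$\iota_i(2T_n)\le9\delta+U_i+2\Big\|\frac{G_i}{N_i}-\bar\Upsilon_\beta(s_i)\Big\|+\min\Big(1,\frac{2T_n}{N_i}\Big),$$
where
$$U_i=1\{y_i\notin L_i\}+2F_i(L_i^c)+2\|\Upsilon_\beta(s_i)-\bar\Upsilon_\beta(s_i)\|.$$

Given only the observations used by the rule, the $U_i$ are bounded, independent and identically distributed. Their mean is at most $12\delta$, because $\mathbb EF_i(L_i^c)\le2\delta$. By Hoeffding's inequality, their average exceeds $13\delta$ with exponentially small probability.

This probability and that of Lemma 3 remain summable after a union bound over all rules and grid points. The Borel–Cantelli lemma, Lemma 4 and (A.1) now bound the average in the statement by $C\delta+o(1)$, with $C$ independent of $\delta$. ∎

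*Proof of Theorem 1.* a) Take $v$ from Lemma 2. If $\mathcal B$ is a single direction, redefine $v$ to agree with $\hat\eta_{\beta,h,\alpha}$ at the $\lfloor T_n\rfloor$ heaviest atoms of $\beta^Tx$. The other atoms carry a vanishing fraction of the sample, and $v$ still has $O(n/T_n)$ pieces. By Lemmas 5 and 1,
$$\Delta_n(\beta,h,\alpha)=P_n\,\tau\,\varphi_\alpha(y-v(\beta^Tx))+o(1)=\Delta_\tau(\beta,v,\alpha)+o(1).$$

Fix $\delta$ and put $e(u)=\bar\Upsilon_\beta(u)(v(u),\alpha)-\inf_a\bar\Upsilon_\beta(u)(a,\alpha)$. Then
$$e(s_i)\le2\|G_i/N_i-\bar\Upsilon_\beta(s_i)\|+\min(1,T_n/N_i),$$
so $P_ne(\beta^Tx)\le C\delta+o(1)$. For large $n$, the function $e$ is within $\delta$ of a member of $\mathcal V_n$ whose bound depends only on $\delta$. Lemma 1 gives $\mathbb Ee(\beta^Tx)\le C\delta+o(1)$. By Lemma 4,
$$0\le\Delta_1(\beta,v,\alpha)-\Delta_1^*(\beta,\alpha)\le\mathbb Ee(\beta^Tx)+6\delta.$$
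Since $v$ does not depend on $\delta$, a) follows.

b) This is immediate from a).

c) By compactness, it suffices to consider sequences $(\beta_n,h_n,\alpha_n)$ with $(\beta_n,\alpha_n)\to(\beta,\alpha)$. By equicontinuity, both the functions $v_n$ from a) and $\eta_{\beta_n,\alpha_n}$ are minimizing sequences for $\Delta_1(\beta,\cdot,\alpha)$.

The function $\Upsilon(\beta,\cdot,u,\alpha)$ is continuous, tends to one at infinity, and has a unique minimizer, where its value is below one. Both sequences therefore converge to $\eta_{\beta,\alpha}$ in probability under the law of $\beta^Tx$. Bounded convergence and equicontinuity give c). ∎

### A.3 Proofs of Theorems 2 and 4 and of Corollary 1

We first recall the argument for Fisher-consistency (see Bianco *et al.*, 2005). For $0<z<1$, the set $S_z=\{\varphi_\alpha<z\}$ is nonempty, bounded and open, and has the form $\{g>c\}$. For $r\ne0$,
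$$\int_{S_z}g-\int_{S_z+r}g=\int_{S_z\setminus(S_z+r)}(g-c)+\int_{(S_z+r)\setminus S_z}(c-g)>0.$$
Integrating over $z$ gives $\ell_\alpha(r)>0$. Also, $\ell_\alpha(r)$ is jointly continuous and tends to $1-\lambda_\alpha(0)>0$ at infinity, uniformly on $\mathcal K$. Hence
$$\inf\{\ell_\alpha(r):|r|\ge\delta,\ \alpha\in\mathcal K\}>0\quad\text{for every }\delta>0.\tag{A.11}$$

Let $P=(1-\varepsilon)P_0+\varepsilon H$, allowing $\varepsilon=0$. Call an observation *good* if it is drawn from $P_0$.

**Lemma 6.** *For every $R_0$,*
$$\frac1n\sum_{i\text{ good}}\ \sup_{a,a'}\ \sup_{|y|\le R_0}|D_{a,a'}(y)|=o(1),$$
*where $a,a'$ range over the $T_n$-minimizers of $G_i$.*

*Proof.* Fix $\delta$, and let $r_0$ be such that $\varphi_\alpha(r)\ge1-\delta$ for $|r|\ge r_0$. Take $R\ge\max(R_0,2r_0)$ with $P_0(\|x\|>R)\le\delta$, and a $\delta$-partition $\mathcal J$. Since $g>0$, there is $p>0$ such that $\min_JP_0(y\in J\mid x)\ge p$ with probability at least $1-\delta$.

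Condition on all covariates, on which observations are good, and on the outliers. In each face of (A.9) that contains an admissible $\beta/h$, choose one. For these $n^{O(1)}$ parameters, with $\alpha$ on the grid, apply Lemma 3 to the good indices with $|s_i|\le R$ and $L_i=[-R,R]$. The cell counts are controlled by (A.4) for $P_0$. By the Borel–Cantelli lemma, at most $(3\delta+o(1))n$ good indices are excluded or ambiguous.

For any $a,a'$, some $y\in[-R,R]$ is at distance at least $r_0$ from both, and there $|D_{a,a'}(y)|\le\delta$. For the remaining indices, the supremum in the statement is thus at most $10\delta$. ∎

Put $c_\alpha=(1-\varepsilon)\lambda_\alpha(0)\mathbb E_0\tau$ and
$$\mathcal E_\tau(\beta,v,\alpha)=(1-\varepsilon)\mathbb E_0\,\tau\,\ell_\alpha(v(\beta^Tx)-m(x))+\varepsilon\,\mathbb E_H\,\tau\,\varphi_\alpha(y-v(\beta^Tx)).$$
Then $\Delta_\tau=c_\alpha+\mathcal E_\tau$. Both integrands are nonnegative, so $\mathcal E_\tau\le\mathcal E_1$. Theorem 1a) for a single direction needs no assumption on $H$. It gives, for each fixed $\beta$,
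$$\Delta_n(\beta,h,\alpha)\le c_\alpha+\inf_v\mathcal E_1(\beta,v,\alpha)+o(1).\tag{A.12}$$
At $\beta_0$ the infimum is at most $\varepsilon$, as $v=\eta_0$ shows.

Let $\hat v$ be the function of Lemma 2 at $(\hat\beta,\hat h,\hat\alpha)$. Drop the outliers from the sum in Step 2. Lemma 6, with $R_0$ arbitrarily large, and Lemma 1 yield
$$\Delta_n(\hat\beta,\hat h,\hat\alpha)\ge c_{\hat\alpha}+(1-\varepsilon)\mathbb E_0\,\tau\,\ell_{\hat\alpha}\big(\hat v(\hat\beta^Tx)-m(x)\big)-o(1),$$
where the expectation is over a new observation. Comparing with (A.12) at $\beta_0$,
$$\mathbb E_0\,\tau\,\ell_{\hat\alpha}\big(\hat v(\hat\beta^Tx)-m(x)\big)\le\frac\varepsilon{1-\varepsilon}+o(1).\tag{A.13}$$

*Proof of Theorem 2.* a) Take $\varepsilon=0$. By (A.11) and (A.13), $\hat v(\hat\beta^Tx)-m(x)\to0$ in $\tau\,dP_0$-measure. With $y^0=m(x)+e_0$, it follows that $\mathbb E_0\tau\varphi_{\hat\alpha}(y^0-\hat v(\hat\beta^Tx))\to0$.

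Lemma 1, applied to $(y^0,x)$, replaces $\mathbb E_0$ by $P_n$. Lemma 6 then replaces $\hat v$ by $\hat\eta$. Since $\varphi_\alpha(e_0+r)$ is bounded away from zero for $|r|\ge\delta$ and $\alpha\in\mathcal K$, a) follows.

b) By (A.13) and continuity, every limit point $(\beta,\alpha)$ of $(\hat\beta,\hat\alpha)$ has $\Gamma_\tau(\beta,\alpha)=0$. By (A.11), some sequence $v_k(\beta^Tx)$ converges to $m(x)$ in $\tau\,dP_0$-measure. A subsequence converges almost everywhere, so $\beta\in\mathcal I$. ∎

*Proof of Theorem 4.* a) This follows from (A.13).

b) We may assume $r<\pi/2$. Choose $\delta>0$ with $(1-\varepsilon)\max_\alpha\Gamma_1(\beta_1,\alpha)+3\delta<\varepsilon$. Take a cube inside the ball, with one axis along $\beta_1$. On that side of the cube choose disjoint intervals $E_1,\dots,E_N$, so short that $P_0(\beta_1^Tx\in\bigcup_kE_k)\le\delta$. Choose numbers $z_1,\dots,z_N$ so far apart that, for every $a$ and $\alpha\in\mathcal K$, at most one $k$ has $\varphi_\alpha(z_k-a)<1-\delta$.

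To draw from $H$, pick $k$ uniformly and set $y=z_k$. Then draw $x$ uniformly from the slice of the cube where $\beta_1^Tx\in E_k$. The mixture $P$ satisfies A4.

Any function $v$ can be changed to equal $z_k-e_0$ on each $E_k$. In direction $\beta_1$, this fits all outliers exactly and costs at most $\delta$ under $P_0$. By (A.12),
$$\Delta_n(\beta_1,h,\alpha)\le c_\alpha+(1-\varepsilon)\Gamma_1(\beta_1,\alpha)+\delta+o(1).$$

Now let $\angle(\beta,\beta_1)\ge r$. Some other axis of the cube has a coefficient of size at least $\sin r/\sqrt q$ in $\beta$. Given $k$, the projection $\beta^Tx$ therefore has a density bounded by a constant depending only on $r$ and the cube. All these densities are supported in the projection of the cube. By the choice of the $z_k$, every $v$ satisfies
$$\mathbb E_H\{1-\varphi_\alpha(y-v(\beta^Tx))\}\le\delta+C/N,$$
where $C$ depends only on $r$ and the cube. Take $N\ge C/\delta$ at the outset. Theorem 1a) gives $\Delta_n(\beta,h,\alpha)\ge c_\alpha+\varepsilon-2\delta-o(1)$, uniformly over these directions. By the choice of $\delta$, none of them is selected for large $n$. ∎

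*Proof of Corollary 1.* Let $B(z)=\max\{\angle(\beta,\beta_0):\Gamma_1(\beta,\alpha)\le z\}$. Theorem 4 and the continuity of $\Gamma_1$ give $B(z-)\le b(\varepsilon)\le B(z)$ at $z=\varepsilon/(1-\varepsilon)$. The monotone function $B$ has countably many jumps, and $B(z)=\pi/2$ exactly when $z\ge\Gamma_\perp$. ∎

### A.4 Proof of Theorem 3

We repeat Section A.3 with $\varepsilon=0$, reading $o(1)$ in probability. The bound (A.12) at $\beta_0$ involves only $(y,\beta_0^Tx)$, whose law is fixed, so it remains valid. Lemma 2 is deterministic.

Counting separately for each support, the numbers of weak orderings and of faces of (A.9) are at most $\exp\{Cd_n\log(nq_n)\}$. The exponent is $o(1/\bar h_n)=o(n)$. Since (A.5) is distribution-free, Lemma 1 holds on $\mathcal B_n$.

In Lemma 6, the constant $p$ depends only on the fixed law of $m(x)$. We exclude the indices with $|s_i|>R$, and also those in cells containing more than $Rnh$ projections. There are at most $1/(Rh)$ such cells. Their union has length at most $1/R$, and its indicator belongs to $\mathcal V_n$ for large $n$. By Lemma 1 and the assumptions on the projections, the fraction excluded in this way is at most $C/R^2+C/R+o(1)$. This is small for large $R$.

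Lemma 3 applies to the remaining indices with $\omega_n=R\bar h_n$. After the union bound, its failure probability is at most
$$\exp\{Cd_n\log(nq_n)-c/\bar h_n\}\to0.$$
So Lemma 6 holds. Then (A.13) and the limit in Theorem 2a) follow as before.

For standard normal $x$, the value $\Gamma_1(\beta,\alpha)$ depends on $\beta$ only through $\angle(\beta,\beta_0)$, and equals its value in dimension two. There it is continuous, and by Remark 2 it is positive at every nonzero angle. This proves the last assertion. ∎

### A.5 Proof of Proposition 1

Let $z$ be uniform on $[0,1]^2$, $y=z_2+\epsilon$ and $\lambda=\lambda_\alpha(0)>0$. Let $p_n(A)$ be the probability that the criterion computed from $(y_i,z_i)$ is below $\lambda/2$ for some direction and some bandwidth in $[cA/(2n),cA/n]$.

Then $\limsup_np_n(A)\to0$ as $A\to\infty$. Otherwise there would be $A_k\to\infty$ and an increasing sequence $n_k$, with $A_k/n_k\to0$, along which $p_{n_k}(A_k)$ stays away from zero. These bandwidth ranges satisfy A3, so this would contradict Theorem 1b), since $\Delta_1^*\ge\lambda$.

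For $A\ge1$, put $x=(Az_1,z_2/A)$. Model (1) holds with $\beta_0=(0,1)$ and $\eta_0(u)=Au$. If the first coordinate of $\beta$ is at most $A^{-2}$ in absolute value, then $\beta^Tx=b^Tz$ with $1/A\le\|b\|\le2/A$. The criterion at $(\beta,c/n)$ equals that of $(y_i,z_i)$ at direction $b/\|b\|$ and bandwidth $c/(n\|b\|)$. With probability at least $1-p_n(A)$, it is therefore at least $\lambda/2$ for all such $\beta$.

In direction $(1,0)$, an observation that is alone in its kernel window is fitted with zero loss. Another observation enters its window with probability at most $Cc/A$. By Markov's inequality, the criterion in this direction is at most $\lambda/4$ with probability at least $1-4Cc/(A\lambda)$.

Fix $A$ large enough. For all large $n$, the first coordinate of $\hat\beta$ then exceeds $A^{-2}$ in absolute value with probability at least $1/2$. ∎
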